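# Route Choice and Ground Holding Attain Flow-Level Throughput up to a Logarithmic Factor in Planar Two-Way Urban Air Mobility Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safe-by-construction Urban Air Mobility (UAM) system, every conflict is resolved before takeoff and all waiting happens on the ground. Flow-level models ignore this restriction. On shortest routes, they can overestimate throughput by a factor proportional to the number $V$ of vertiports. We prove that choosing the routes reduces this factor to $O(\log V)$ in every planar network with two-way links, for all link flight times and all demands. Our policy flies non-stop at constant speed on loop-free routes, rebalances the fleet, needs no arrival rates, and plans in time polynomial in the number of airspace slots. It assumes exact flight times, a large finite fleet, and enough battery range for the detours.

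If passengers may change aircraft and the rates are known, the same guarantee holds without ever using two intersecting routes at once. One connection per passenger suffices in planar networks, where the factor is optimal for such policies up to $O(\log\log V)$. With unrestricted connections, planarity is not needed.

## I. Introduction

UAM aircraft have small energy reserves, so it is desirable to clear a whole flight before it departs. Pooladsanj, Savla, and Ioannou [1], [2] studied such *safe-by-construction* policies on prescribed routes. They bounded throughput by the convex hull of the service vectors, which are the takeoff rates that can be sustained without conflict. Their policy attains this bound for large fleets under a symmetry assumption. They also observed that flow-level models of on-demand mobility [3] omit aircraft separation. Their characterization does not say how much throughput is lost by forbidding airborne waiting, or whether a good schedule can be found efficiently.

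Earlier work on routing suggests that the loss could be severe. Small buffers suffice to attain a constant fraction of flow capacity [4], but an airborne aircraft has no buffer. For no-wait routing on prescribed paths, near-optimal schedules are known for special topologies, whereas the general problem is hard to approximate and some instances need buffers [5]. The universal bufferless algorithm of [6] loses a polylogarithmic factor by making packets circulate, which in our setting means holding patterns. Sharing time among disjoint routes can lose a polynomial factor even in planar graphs [7]. The strong positive results for disjoint paths [8]–[10] allow two paths to share a resource. They do not provide takeoff times that keep the corresponding aircraft apart.

This paper shows that the loss is only logarithmic in planar two-way networks when the planner also chooses the routes. The contributions are the following.

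1. For planar two-way networks, we give a polynomial-time, non-stop, safe-by-construction policy whose throughput is within $O(\log V)$ of that of every policy, including policies that allow hovering. Restricting flights to shortest routes can cost a factor $V/4$.
2. For known arrival rates, we obtain the same guarantee without simultaneous use of intersecting routes. This takes one connection per passenger in planar two-way networks, and unrestricted connections in arbitrary two-way networks.
3. We show that policies of the one-connection type can be forced to lose a factor $\Omega(\log V/\log\log V)$.

The positive results assume a large finite fleet and place no limit on route length. The constants in the planar results are very large, so these are statements about scaling.

The main new ingredient is a way to let two streams of aircraft cross at constant rates using only existing links, whose lengths are arbitrary. We combine it with established tools: the cycle argument of Alon, Seymour, and Thomas [11], planar grid minors [12], and the use of grid crossbars and terminal clustering by Chekuri, Khanna, and Shepherd [8]. The batching follows [1], [13]. The results with connections use Valiant's two-phase routing [14] and Bourgain's embedding [15].

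Section II gives the model. Section III states the policy and the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. UAM Network Structure

The airspace is a connected simple undirected graph $G$ with $n$ nodes, called *slots*. An edge takes one time step to fly in either direction. A link with a longer flight time is a path of slots, so link flight times are arbitrary positive integers. The graph is planar when, for example, all traffic shares one altitude and every crossing of links is a junction.

A set of $V\ge2$ slots are *vertiports*. An origin-destination (O-D) pair is an ordered pair of distinct vertiports. A *route* for the pair is any simple path from its origin to its destination. Thus, unlike in [1], links are two-way and the planner chooses a route for each flight.

### B. Operational Constraints

A *flight* on the route $(u_0,\dots,u_\ell)$ with takeoff time $t$ occupies $u_j$ at time $t+j$. It never waits and never revisits a slot. A set of flights is *safe* if no two occupy the same slot at the same time, and no two traverse an edge in opposite directions in the same step. A *safe-by-construction policy* releases only such flights and keeps their set safe.

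Each aircraft carries at most one passenger. Vertiports have unlimited parking and enough pads for one operation per step. A full battery suffices for any route. An aircraft is recharged and ready $R$ steps after landing, where $R$ is a fixed integer.

### C. Demand and Performance Metric

Requests for pair $p$ arrive as independent Bernoulli processes with rates $\lambda_p$. Let $Q_p(t)$ be the number of passengers of pair $p$ waiting at time $t$, including any who are waiting for a connection. As in [1], the network is *under-saturated* if $\limsup_{t\to\infty}\mathbb E[Q_p(t)]<\infty$ for all $p$.

A *flow* assigns a nonnegative rate to each route. Its *congestion* is the largest total rate through a slot. Let $\kappa(\lambda)$ be the least congestion of a flow that carries $\lambda_p$ for each $p$. This is the value of a polynomial-size linear program. The flow-level model declares $\lambda$ feasible when $\kappa(\lambda)\le1$.

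Throughout, $C,c_0,c_1,c_2$ denote absolute constants.

## III. Network-Wide Scheduling

### A. The Hub Policy

Fix a prime $N$ with $n+72<N\le 2n+144$.

**Definition 1.** A set $J$ of O-D pairs is *serviceable* in a subgraph $H$ if some safe $N$-periodic set of flights in $H$ gives each pair of $J$ at least $N/8$ flights per period. A vector $\mu\ge0$ has *cost* at most $c$ in $H$ if

$$\mu\le\sum_J x_J\mathbf 1_J,\qquad x_J\ge0,\qquad \sum_Jx_J\le c, \tag{1}$$

where each $J$ is serviceable in $H$.

**Proposition 1.** *If $G$ is planar, every $\mu\ge 0$ has cost at most $c_0\,\kappa(\mu)\log V$. For rational $\mu$, a decomposition (1) with at most $V^2$ sets, together with their schedules, can be computed in time polynomial in $n$ and the bit size of $\mu$.*

*Proof.* See Appendix I. ∎

Let $B$ be the least multiple of $N$ with $B\ge n+R$. A *block* for a serviceable set $J$ lasts $5B$ steps. It first flies those flights of the periodic schedule that take off in $[0,B)$. The same aircraft then return empty along the reflections of their flights under $t\mapsto 4B-t$.

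Reflection preserves safety. Outbound flights land before time $B+n$, and return flights leave after time $3B-n\ge B+n+R$. Hence every aircraft is home and recharged when the block ends. The block offers at least $B/8$ seats to each pair of $J$ and needs at most $B$ aircraft per vertiport.

**Definition 2 (Hub policy).** Station $B$ aircraft at each vertiport and operate in cycles. At the start $t_k$ of cycle $k$, apply Proposition 1 to $\mu=Q(t_k)$. Run the block of each resulting set $J$ exactly $\lceil 8x_J/B\rceil$ times, boarding only passengers who were present at $t_k$. If $Q(t_k)=0$, idle for one step.

### B. Throughput of the Hub Policy

**Theorem 1.** *In every planar two-way network as in Section II, the hub policy keeps the network under-saturated whenever*

$$\kappa(\lambda)\le \frac1{C\log V}.$$

*The policy is safe-by-construction and non-stop, does not use $\lambda$, and needs $O(V(n+R))$ aircraft. Each cycle is planned in time polynomial in $n$ and the bit sizes of $R$ and the backlog.*

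*Proof.* See Appendix II. ∎

The factor does not depend on the number of slots or on the link flight times. The reason is roughly as follows. If the vertiports can be split evenly by a small cut, little traffic meets that cut, and it can be served one route at a time. Otherwise the network contains a large grid minor, which we call a hub. A hub has enough alternative paths of unequal lengths to interleave crossing streams. Repeating the argument in the parts left by the cut takes $O(\log V)$ rounds.

### C. Operation Without Crossing Traffic

The hub policy relies on exact timing. Call a safe-by-construction policy *crossing-free* if any two simultaneously airborne flights follow either the same route or node-disjoint routes. Its safety then depends only on spacing along each route and on clearing the airspace before routes change. A *connection* is a change of flight at an intermediate vertiport.

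**Theorem 2.** *Consider a two-way network as in Section II, and let $\kappa(\lambda)\le1/(C\log V)$. A periodic crossing-free policy with a finite fleet, which may depend on $\lambda$, keeps the network under-saturated in each of the following cases:*

*(a) $G$ is planar, and each passenger may make one connection;*

*(b) $G$ is arbitrary, and the number of connections is unrestricted.*

*Proof.* See Appendix III. ∎

### D. Fundamental Limits on Throughput

**Theorem 3.**

*(a) If a policy keeps the network under-saturated, then $\kappa(\lambda)\le1$. This holds even if hovering, revisiting slots, and connections are allowed.*

*(b) For every even $V\ge4$, there are a planar network and a demand with $\kappa(\lambda)\le1$ for which no non-stop safe-by-construction policy on shortest routes sustains $\rho\lambda$ with $\rho>4/V$.*

*(c) For infinitely many $V$, there are a planar network and a demand with $\kappa(\lambda)\le1$ for which no crossing-free policy with at most one connection per passenger sustains $\rho\lambda$ with $\rho>C\log\log V/\log V$.*

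*Proof.* See Appendix IV. ∎

Part (a) is the standard flow bound, and part (b) is a timed version of the example in [7]. By (a) and Theorem 1, if any policy sustains $\lambda$ in a planar two-way network, the hub policy sustains $\lambda/(C\log V)$.

## IV. Conclusion

In planar two-way networks with a large fleet and sufficient range, resolving all conflicts on the ground costs at most a logarithmic factor in throughput, provided routes and takeoff times are chosen together. We do not know whether Theorem 1 holds with a constant factor, or whether non-stop service attains a polylogarithmic factor in non-planar networks. Bounding the length of the detours also remains open.

## References

[1] M. Pooladsanj, K. Savla, and P. A. Ioannou, "A traffic management framework for on-demand urban air mobility systems," arXiv:2309.07139, 2023.

[2] M. Pooladsanj, K. Savla, and P. A. Ioannou, "Throughput maximizing takeoff scheduling for eVTOL vehicles in on-demand urban air mobility systems," arXiv:2503.17313, 2025.

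[3] M. Pavone, S. L. Smith, E. Frazzoli, and D. Rus, "Robotic load balancing for mobility-on-demand systems," *Int. J. Robotics Research*, 2012.

[4] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[5] C. Busch, M. Magdon-Ismail, M. Mavronicolas, and P. Spirakis, "Direct routing: Algorithms and complexity," *Algorithmica*, 2006.

[6] C. Busch, M. Magdon-Ismail, and M. Mavronicolas, "Universal bufferless routing," *WAOA*, 2004.

[7] N. Garg, V. V. Vazirani, and M. Yannakakis, "Primal-dual approximation algorithms for integral flow and multicut in trees," *Algorithmica*, 1997.

[8] C. Chekuri, S. Khanna, and F. B. Shepherd, "Edge-disjoint paths in planar graphs," *FOCS*, 2004; and "Multicommodity flow, well-linked terminals, and routing problems," *STOC*, 2005.

[9] L. Séguin-Charbonneau and F. B. Shepherd, "Maximum edge-disjoint paths in planar graphs with congestion 2," *FOCS*, 2011.

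[10] J. Chuzhoy and S. Li, "A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2," *FOCS*, 2012.

[11] N. Alon, P. Seymour, and R. Thomas, "Planar separators," *SIAM J. Discrete Math.*, 1994.

[12] N. Robertson, P. Seymour, and R. Thomas, "Quickly excluding a planar graph," *J. Combin. Theory B*, 1994.

[13] M. Armony and N. Bambos, "Queueing dynamics and maximal throughput scheduling in switched processing systems," *Queueing Systems*, 2003.

[14] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, 1982.

[15] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, 1985. See also N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, 1995.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

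## Appendix I: Proof of Proposition 1

We use Edmonds' theorem [16]: a nonnegative vector that satisfies the rank inequalities of two matroids is a convex combination of indicators of their common independent sets. The same holds for a single matroid. Such a combination can be found in polynomial time.

Let $b$ be a large absolute constant, fixed in Lemma 1. A *hub* in a graph $H$ consists of:

- an $m\times m$ grid minor, whose branch sets have union $\Gamma$;
- distinct *ports* $z_1,\dots,z_q\notin\Gamma$, where $(q+1)b\le m$ and $z_j$ is adjacent to the top branch set of column $jb$.

A set of nodes is *linkable* if node-disjoint paths in $H-\Gamma$ join it to distinct ports. The linkable sets form a matroid [16]. By Menger's theorem, its rank $\operatorname{rk}(U)$ is the least size of a node set meeting all paths from $U$ to the ports in $H-\Gamma$.

A set of O-D pairs is *linked* if its origins are distinct and linkable, and, separately, its destinations are distinct and linkable.

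### A. Crossing Streams in a Hub

**Lemma 1.** *If all the ends of the pairs in $J$ are distinct and together form a linkable set, then $J$ is serviceable in $H$. If the induced pairs of ports are nested, then $J$ has node-disjoint routes in $H$.*

*Proof.* **Step 1: Layout.** Sort the pairs by increasing distance between their two ports. In the abstract grid, draw the $i$-th pair down from its origin's port to row $ib$, along that row, and up to its destination's port. Different wires meet only at transversal crossings, which are at least $b$ apart. Nested pairs do not cross.

A *bridge* has nodes $u,a,a',v$ and edges $ua,ua',aa',av,a'v$. Put $M=257$. A *lane* is a chain of $M-1$ bridges joined by edges. A *selector* consists of a binary tree leading from an entry node to $M$ parallel lanes, followed by a binary tree leading from the lanes to an exit node.

Replace each crossing as follows. Each incoming wire passes through its own selector. The two wires then merge, share one edge in the same direction, and split. Each then passes through another selector of its own. This is a fixed planar graph of maximum degree three, with its four ends in the required cyclic order. For large enough $b$, a subdivision of it fits in the grid within distance less than $b/2$ of the crossing.

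A minor of maximum degree three is a topological minor. Thus $H$ contains a subdivision of the whole layout inside $\Gamma$, attached to the ports. Add the paths that link the ends of $J$ to the ports. This proves the second assertion. For the first, note that the subdivided edges have positive lengths over which we have no control.

**Step 2: Distinct delays.** In a bridge, the lengths of $uaa'v$ and $ua'av$ sum to more than the lengths of $uav$ and $ua'v$. So each bridge offers at least two lengths, and each lane offers at least $M$. We can therefore fix one path in each lane, in turn, so that the $M$ traversal times of a selector are distinct.

Discard the unused edges and orient the others forward. Each pair $p$ now has an acyclic network $G_p$, whose origin-to-destination paths are routes. No edge is used in both directions. Different networks meet only on the shared path of a crossing, where two flights conflict exactly when they reach the merge node together.

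**Step 3: Dividing time at one crossing.** Each of the two wires has a set $D$ of $M$ delays from its first selector's entry to the merge node. It also has a set $D'$ of $M$ delays from the merge node to its second selector's exit. Within each of these four sets, the delays are distinct modulo $N$, because $N>n$.

Choose $\xi,\theta\in\mathbb Z_N$ independently and uniformly. For $d$ in one of the sets, the points $(\xi d+\theta)/N \bmod 1$ are pairwise independent. Each lies in a given arc $I_j=[j/8,(j+1)/8)$ with probability at least $1/8-1/N\ge1/9$. By Chebyshev's inequality, the set misses $I_j$ with probability at most $8/M$. Since $4\cdot8\cdot8/M<1$, some $\xi,\theta$ make all four sets meet all eight arcs.

Fix these values and put $\varphi(t)=\xi t/N \bmod 1$. Reserve the merge times with $\varphi(t)\in(0,\frac12)$ for one wire, and those with $\varphi(t)\in(\frac12,1)$ for the other. Different crossings may use different values of $\xi$.

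**Step 4: A fractional schedule through one crossing.** Fix one wire. For each $j\in\mathbb Z_8$, choose $d_j\in D$ and $d'_j\in D'$ whose points lie in $I_j$. For each $x\in\mathbb Z_N$, choose $c=c(x)\in\mathbb Z_8$ so that $\varphi(x)+c/8$ is within $1/16$ of the center of the wire's reserved half-circle.

For every $(x,j)$, send $1/64$ of a flight with the following times modulo $N$:

$$\text{entry: }x-d'_{j-c},\qquad \text{merge: }x+d_j-d'_{j-c},\qquad \text{exit: }x+d_j .$$

This assignment has three properties.

- *Only reserved merge times are used.* The value $\varphi(d_j-d'_{j-c})$ is within $1/8$ of $c/8$. So the phase at the merge is within $3/16<1/4$ of the center.
- *Every slot carries at most one unit at every time.* A slot, a time, and one of the 64 combinations of lanes determine $x$.
- *Every entry time and every exit time carries exactly $1/8$.* An exit time and $j$ determine $x$. An entry time and $j'=j-c$ determine $x$, and then $j=j'+c(x)$. Each time is therefore used by exactly eight choices of $(x,j)$.

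**Step 5: Rounding.** Expand $G_p$ in time modulo $N$, give each node capacity one, and delete the merge times not reserved for $p$. By the third property, the fractional schedules of successive crossings concatenate into a flow of value $N/8$.

This flow has a single commodity, so there are at least $N/8$ node-disjoint paths in the expanded network. Repeat them with period $N$. Flights of the same pair do not conflict because these paths are disjoint. Flights of different pairs do not conflict because their reserved merge times differ. ∎

### B. Finding Hubs

Call a set of nodes of $H$ *heavy* if it contains more than two thirds of the vertiports of $H$. Call $X$ a *separator* if $H-X$ has no heavy component.

**Lemma 2.** *Let $H$ be planar with at least two vertiports, and let $f$ be a flow in $H$ of congestion at most one. There is a separator $X$ such that the demand carried by the routes of $f$ meeting $X$ is at most $\sum_Jx_J\mathbf 1_J$, with $x_J\ge0$ and $\sum_Jx_J\le c_2$. Each $J$ is either a single pair joined by a route in $H$, or a linked set for some hub in $H$.*

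*Proof.* Let $X$ be a smallest separator, and put $k=|X|$. The routes meeting $X$ have total rate at most $k$, so single pairs suffice when $k$ is bounded by a constant. Otherwise put

$$m=\lfloor (k-1)/72\rfloor,\qquad g=9m,\qquad q=\lfloor m/b\rfloor-1 .$$

We may assume that $q\ge1$ and $k\le c_1q$, with $c_1\ge2$. Note that $8g<k$.

**Step 1: A disc with many crossing paths.** Surround $H$ by a triangle and triangulate. Subdivide each added edge, and put in each inner face a new node joined to all nodes of that face. This gives a triangulated disc $H^+$ in which $H$ is an induced subgraph. Call the nodes of $H$ *real*.

Among the cycles of $H^+$ with at most $4g$ real nodes and a heavy interior, choose a cycle $\Omega$ enclosing the fewest faces. The outer boundary shows that such a cycle exists.

A *chord* is a path with both ends on $\Omega$ that otherwise lies strictly inside it. It forms two cycles with the two arcs of $\Omega$. If both had at most $4g$ real nodes, neither would have a heavy interior. Their real nodes would then form a separator of size at most $8g<k$. So one of the two cycles has more than $4g$ real nodes.

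This has two consequences. First, $\Omega$ has exactly $4g$ real nodes, since otherwise the inner triangle on an edge of $\Omega$ supplies a chord contradicting the last statement. Second, every chord can be replaced by one of its two arcs without adding real nodes.

Divide the real nodes of $\Omega$ into four consecutive groups of $g$: top, right, bottom, and left. Suppose that $Y$ separates top from bottom in the part of $H$ in the closed disc. By the Hex lemma for triangulated discs, a path using only $Y$ and non-real nodes joins the two arcs lying between the top and bottom groups. Replacing its chords gives a walk along $\Omega$ through the entire top group or the entire bottom group. Hence $|Y|\ge g$.

By Menger's theorem, the disc contains $g$ disjoint bottom-to-top paths of $H$, called *columns*. Likewise it contains $g$ disjoint left-to-right paths, called *rows*. Every real node of $\Omega$ is an end of a row or a column.

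**Step 2: Straightening.** Choose the rows and columns to minimize the number of edges in their union. Number the rows upward. A *visit* is a maximal subpath of a column contained in a row. A column's first visit is to row 1 and its last is to row $g$. Consecutive visits are to equal or adjacent rows.

Consecutive visits cannot be to the same row. Otherwise reroute that row along the intervening part of the column. The bypassed row segment has an edge in no column, because the union of the columns has no cycle. The union would therefore shrink.

Next suppose that a column has consecutive visits to rows $i,i+1,i$, with $i$ least over all columns. Let $W$ be its subpath from the node $u$ where it leaves row $i$ to the node $v$ where it returns. Suppose another column visits row $i$ between $u$ and $v$. The path $W$ prevents it from passing directly between this visit and row $i+1$. Its next visit is therefore to row $i-1$, and so is its previous visit. This contradicts the choice of $i$. Hence we may replace $W$ by the row segment from $u$ to $v$, removing any loop, and again the union shrinks.

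It follows that each row meets each column in exactly one subpath. By planarity, these subpaths are arranged as a $g\times g$ grid.

**Step 3: Three hubs.** Take the three diagonal $3m\times3m$ blocks of this grid. In each, let $\Gamma$ be the node set of the central $m\times m$ subgrid. On its columns $b,2b,\dots,qb$, take the first node above $\Gamma$ as a port.

The block contains $m$ disjoint cycles, called *rings*, each surrounding $\Gamma$. From each port, its column continues upward outside $\Gamma$ and meets every ring. The closed discs bounded by the three outermost rings are disjoint. We can therefore assign each route meeting $X$ to a hub whose disc contains neither end of the route.

**Step 4: The separator is well connected to the grid.** For a node set $Y$ with $|Y|<q$, let $K(Y)$ be the component of $H-Y$ containing all rows and columns that avoid $Y$. We claim that

$$|X\setminus K(Y)|\le|Y|. \tag{2}$$

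If no other component of $H-Y$ is heavy, then $Y\cup(X\cap K(Y))$ is a separator, and (2) follows from the choice of $X$.

Suppose that another component $K_1$ is heavy. Since $|Y|+4g<k$, the graph $H-Y-\Omega$ has a heavy component $K_2$. Heavy sets intersect, so $K_2\subseteq K_1$ and $K_2$ lies strictly inside $\Omega$.

The real neighbors of $K_2$ lie in $Y$ or in $\Omega\cap K_1$. A node of the latter set is an end of a row or column meeting $Y$. Thus $K_2$ has at most $5|Y|<4g$ real neighbors. The outer boundary of the union of the triangles incident with $K_2$ is a cycle of neighbors of $K_2$. It surrounds $K_2$, lies in the closed disc of $\Omega$, and has fewer than $4g$ real nodes. This contradicts the choice of $\Omega$ and proves (2).

**Step 5: Rank inequalities.** Fix a hub and consider the routes assigned to it. For a set $U$ of their origins, let $\sigma(U)$ be the total rate of those starting in $U$. We show that

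$$\sigma(U)\le c_1\operatorname{rk}(U). \tag{3}$$

Let $Y$ be a smallest cut between $U$ and the ports in $H-\Gamma$. If $|Y|\ge q$, then $\sigma(U)\le k\le c_1|Y|$.

Otherwise, some ring and some column with a port avoid $Y$, and both lie in $K(Y)$. A node of $U\cap K(Y)$ could follow a path until it first meets this ring, follow the ring, and descend the column to its port. This avoids both $Y$ and $\Gamma$, which is impossible. So each route counted in $\sigma(U)$ meets $Y$ or meets $X\setminus K(Y)$. By (2), $\sigma(U)\le2|Y|$. This proves (3), and the same argument applies to destinations.

Consider the two matroids on the assigned routes in which a set is independent if its origins, respectively its destinations, are distinct and linkable. By (3), $f/c_1$ satisfies the rank inequalities of both. Edmonds' theorem writes it as a convex combination of linked sets. Summing over the three hubs gives total weight $3c_1$. ∎

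### C. Serving a Linked Set

Lemma 1 needs the origins and destinations to be linkable together. The next lemma bridges this gap.

**Lemma 3.** *If $J$ is linked, then $\mathbf 1_J$ has cost at most $132$ in $H$.*

*Proof.* Take the union of the paths linking the origins to the ports and those linking the destinations to the ports. This graph has maximum degree four, and each of its components contains a port. Put a token on each end of each pair. A node holds at most two tokens.

We partition the graph into connected *clusters*. A component with fewer than four tokens is one cluster. In any other component, take a rooted spanning tree and repeatedly cut off a lowest subtree with at least four tokens. Such a subtree has at most $2+4\cdot3=14$ tokens. Attach any final remainder to an adjacent cluster. Every cluster has at most 17 tokens, and either has at least four or contains a port.

Each pair shares a cluster with at most 32 other pairs. So $J$ splits into 33 classes in which no two pairs share a cluster. Fix a class. Its pairs with both ends in one cluster have node-disjoint routes, and together cost at most one.

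Let $U$ be the set of ends of the remaining pairs. These ends lie in distinct clusters. Let $Y$ separate $U'\subseteq U$ from the ports in $H-\Gamma$. At most $|Y|$ of the clusters of $U'$ meet $Y$. Each of the others is entirely separated from the ports, so it has at least four tokens, and the linking paths of all these tokens meet $Y$. A node lies on at most two linking paths, so there are at most $|Y|/2$ such clusters. Therefore

$$|U'|\le\tfrac32\operatorname{rk}(U')\qquad\text{for all }U'\subseteq U.$$

By Edmonds' theorem, some random linkable subset of $U$ contains each node with probability $2/3$. It contains both ends of any given pair with probability at least $1/3$. By Lemma 1, these pairs cost at most three. The total is at most $33(1+3)=132$. ∎

### D. Completion of the Proof

Cost is subadditive and positively homogeneous, so assume $\kappa(\mu)=1$ and fix an optimal flow. By Lemmas 2 and 3, the demand on routes meeting $X$ has cost at most $132c_2$. Every other route lies in a component of $G-X$, and each component has at most two thirds of the vertiports.

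Schedules in different components can run simultaneously. To combine their decompositions, lay the weights of each consecutively along an interval and take the common refinement. The combined cost is then the maximum of the component costs. The recursion has depth $O(\log V)$, which proves the bound.

For the running time, we need not find a smallest separator. Start with any separator $X$ and with the outer cycle as $\Omega$. Whenever $\Omega$ has too few real nodes, a Menger computation in Step 1 of Lemma 2 fails, or (3) fails, the proof exhibits a smaller separator or an admissible cycle enclosing fewer faces. Condition (3) is tested by a maximum flow, which supplies the violating cut. Replace the object concerned and repeat, resetting $\Omega$ when $X$ changes. There are $O(n^2)$ replacements.

Straightening requires only the two edge-reducing moves given in Step 2. The values $\xi,\theta$ are found by trying $N^2$ possibilities. The other substantial steps are linear programs, maximum flows, and matroid decompositions. Finally, a basic optimal solution of (1) over the sets found uses at most $V^2$ of them. ∎

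## Appendix II: Proof of Theorem 1

Safety, fleet size, and running time follow from Section III-A. It remains to prove under-saturation.

Let $T_k=t_{k+1}-t_k$ and $\alpha=40c_0\log V$. Cycle $k$ serves all of $Q(t_k)$, and

$$T_k\le\alpha\,\kappa(Q(t_k))+5BV^2 .$$

Given the history up to $t_k$, each $Q_p(t_{k+1})$ is binomial with parameters $T_k$ and $\lambda_p$. Hence $(T_k)$ is a Markov chain. The function $\kappa$ is monotone, sublinear, and at most the $\ell_1$ norm, so

$$\kappa(Q(t_{k+1}))\le T_k\kappa(\lambda)+\|Q(t_{k+1})-T_k\lambda\|_1 .$$

Minkowski's inequality gives

$$\mathbb E[T_{k+1}^2\mid T_k]^{1/2}\le\alpha\kappa(\lambda)T_k+\alpha V^2\sqrt{T_k}+5BV^2 .$$

Take $C\ge80c_0$, so that $\alpha\kappa(\lambda)\le1/2$. For a large enough integer $T_0\ge T_1$, the right side is at most $\frac34\max(T_k,T_0)$.

Call a cycle *short* if its length is at most $T_0$. Starting from a short cycle $k$, let $D$ be the time until the end of the next short cycle. By induction on $j$, the variable

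$$T_{k+j}\,\mathbf 1\{\text{none of the cycles }k+1,\dots,k+j-1\text{ is short}\}$$

has conditional $L^2$ norm at most $(3/4)^jT_0$. Summing over $j\ge0$ gives $\mathbb E_\tau[D^2]\le16T_0^2$ for every starting length $\tau\le T_0$.

After the first cycle, every waiting passenger arrived in the current or the previous cycle. At time $t$, let $s$ be the start of the last short cycle before the current one. Its variable $D$ satisfies $D\ge t-s$ and $Q_p(t)\le D$. Summing over $s$ and $\tau$,

$$\mathbb E[Q_p(t)]\le\sum_{\tau\le T_0}\sum_{j\ge0}\mathbb E_\tau\big[D\,\mathbf 1\{D\ge j\}\big]=\sum_{\tau\le T_0}\mathbb E_\tau[D(D+1)].$$

This bound is finite and independent of $t$. ∎

## Appendix III: Proof of Theorem 2

Call a set of vertiport pairs a *system* if its pairs have node-disjoint routes. We show that any $\mu$ with $\kappa(\mu)\le1$ can be split among permitted itineraries so that the loads on the legs are at most $\sum_Sx_S\mathbf 1_S$, where the $S$ are systems and $\sum_Sx_S=O(\log V)$.

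This suffices. A block for a system is crossing-free and offers $B$ seats per pair in $5B$ steps. For large $C$, rational approximation gives a periodic sequence of blocks with the following properties. Each itinerary has the same number of reserved seats on each of its legs. Each pair with $\lambda_p>0$ has more seats per period than its mean number of arrivals. Boarded passengers advance one leg per period, so boundedly many are in transit. Sampled once per period, each origin queue is dominated by a reflected random walk with bounded increments and negative drift. Its mean is therefore bounded.

**(a)** By Lemma 2 and the recursion in Appendix I-D, it is enough to serve each linked set $J$ with bounded total weight inside $H$. Put $h=|J|$. If $h=1$, fly directly. Otherwise split $J$ into at most three parts of size at most $h/2$.

Let $O$ be the set of all origins of $J$, and let $T$ be the set of destinations of one part. Both are linkable. Matroid augmentation gives $W\subseteq O\setminus T$ such that $T\cup W$ is linkable and has size $h$. In particular, $|W|\ge h/2$.

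Split each pair $(s,t)$ of this part equally among the itineraries $s\to w\to t$ with $w\in W$, omitting the first leg if $w=s$. First legs put load at most $2/h$ on each ordered pair in $O$. Second legs put load at most $2/h$ on each ordered pair in $T\cup W$.

Number a linkable set of size $h$ in the order of its ports. The pairs $\{i,j\}$ with a fixed value of $i+j$ are nested, so they form a system by Lemma 1. Thus at most $4h$ systems cover all its ordered pairs. Each part needs total weight at most $16$, and $J$ needs at most $48$.

**(b)** At the cost of a factor two, treat legs as unordered pairs. For prices $y\ge0$ on legs, let $d$ be the shortest-path pseudometric that $y$ induces on the vertiports. By linear programming duality, it suffices to find for every $y$ a system $S$ with

$$\sum_{e\in S}y_e\ge\frac{1}{O(\log V)}\sum_p\mu_p\,d(p). \tag{4}$$

Bourgain's theorem [15] provides a random 1-Lipschitz real function $\psi$ on any $V$-point pseudometric space such that $\mathbb E|\psi(u)-\psi(v)|\ge d(u,v)/O(\log V)$ for all $u,v$. Fix an outcome for which

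$$A:=\sum_{p=(s,t)}\mu_p\,|\psi(t)-\psi(s)|$$

is at least the right side of (4).

Take a flow of congestion at most one carrying $\mu$, and orient each of its routes toward the end with larger $\psi$. Regard the result as a single-commodity flow with unit node capacities. A unit may enter at any vertiport $v$ for a profit $-\psi(v)$, and may leave at any vertiport $v$ for a profit $\psi(v)$. Our flow has profit $A$.

Minimum-cost flow problems with integer capacities have integral optima. Hence there are node-disjoint routes with total profit at least $A$. A route from $u$ to $v$ has profit $\psi(v)-\psi(u)\le d(u,v)\le y_{uv}$. This proves (4). ∎

## Appendix IV: Proof of Theorem 3

At most $n$ aircraft are airborne at once. Under-saturation therefore implies that the expected number of trips of pair $p$ completed in $T$ steps is its arrival rate times $T$, up to $O(1)$.

**(a)** The slots used by a completed trip contain a route, and each slot is occupied at most once per step. Take the expected number of trips on each route, divide by $T$, and let $T\to\infty$ along a subsequence. This gives a flow of congestion at most one carrying $\lambda$.

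**(b)** Put $m=V/2$ and use the grid on $\{0,\dots,m+1\}^2$. For $1\le i\le m$, let pair $i$ go from $(0,i)$ to $(i,m+1)$ at rate $1/2$. Routing east and then north puts at most two routes on any slot, so $\kappa(\lambda)\le1$.

Every shortest route of these pairs moves only east and north. A flight on it therefore has a constant value of $t-x-y$. Any two such routes intersect, because their ends coincide or interleave on the boundary. So safe passenger flights have distinct values of this constant, and at most $T+m$ of them take off in $T$ steps. Hence $\rho m/2\le1$.

**(c)** Fix an integer $h\ge2$, and put

$$m=h^h,\qquad L=2mh^h,\qquad w_j=h^j,\qquad \ell_j=mw_j\quad(1\le j\le h).$$

Give the *level-$j$* vertiports the distinct coordinates $iw_j+j/(h+1)$, for $0\le i<L/w_j$. Split them into consecutive groups of $2m$. In each group, pair the $i$-th with the $(i+m)$-th at rate $1/2$, for $1\le i\le m$. The ends of a level-$j$ pair are $\ell_j$ apart. Since $h^h\le V\le2h^{2h}$, we have $h=\Theta(\log V/\log\log V)$.

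The network is a grid with $V$ columns and $hm$ rows. The vertiports are pendant nodes below the columns, in coordinate order. Route the $i$-th pair of each level-$j$ group up its origin's column, along row $(j-1)m+i$, and down. At most two routes use any slot, so $\kappa(\lambda)\le1$.

Represent a system by the intervals between the coordinates of its pairs. These intervals have distinct ends, and by planarity they are nested or disjoint. At most $hm$ of them cover any gap between columns, so their total length is at most $hmL$.

Give each level-$j$ vertiport the weight $w_j$. Call it *active* if it is an end of an interval of length at least $\ell_j/2$. We claim that the total active weight is at most $10L$.

If the interval of an active level-$j$ vertiport has length $\ell\ge h\ell_j/2$, then $w_j\le2\ell/(hm)$. Such vertiports have total weight at most $4L$.

For the other active vertiports, the interval length lies in $[\ell_j/2,h\ell_j/2)$, so a higher level means a longer interval. Consider those that are left ends and lie in one half-open window of length $\ell_1/2$. Their intervals all leave the window and are therefore nested. So their levels do not increase from left to right. Level-$j$ vertiports are at least $w_j$ apart, so their total weight is at most

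$$\ell_1/2+\sum_jw_j\le3\ell_1/2 .$$

Summing over the $2L/\ell_1$ windows gives $3L$. Right ends contribute at most another $3L$, which proves the claim.

Under a crossing-free policy, the flights taking off in any one step form a system. A level-$j$ trip with at most two legs has a leg that spans at least $\ell_j/2$ and has an end at the trip's origin or destination. It therefore makes a level-$j$ vertiport active at that leg's takeoff step. Different trips account for different combinations of vertiport and step.

Under the demand $\rho\lambda$, level-$j$ trips have total rate $\rho L/(4w_j)$. Weighting by $w_j$ and summing over the $h$ levels gives $h\rho L/4\le10L$. Hence $\rho\le40/h$. ∎
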